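\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\IRONfi}{\textsc{IRON}$_{\mathrm{FI}}$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rsp}{\rho_{\mathrm{sp}}}
\newcommand{\rfix}{\rho_{\mathrm{fix}}}

\title{The Optimal Contraction Factor of\\ Implicit Resolvent Optimization under Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

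\begin{document}
\maketitle

\begin{abstract}
Leplat and Hildebrand proved that the Backward--Euler discretization of a noisy accelerated gradient flow satisfies a mean-square recursion with contraction factor $G/\alpha$ and noise term $C\sigma^2/\alpha$. Here $\alpha\ge1$ is the stepsize and the objective is $\mu$-strongly convex and $L$-smooth. We determine the optimal contraction factor $\rho$ in closed form, for every stepsize, damping parameter $\gamma$ and condition number. It satisfies $\rho\le\Gamma/\alpha^2$ and $\alpha^2\rho\to\Gamma$, where $\Gamma=1+\sqrt{(L-\mu)/(L+\mu)}$ if $\gamma=\mu$. The upper bound holds pathwise and requires neither convexity, nor smoothness, nor Gaussian noise. It is attained within the original class: no Lyapunov function common to the class gives a smaller factor, and one $C^\infty$ strongly convex objective has $k$-step Wasserstein contraction coefficient exactly $\rho^{k/2}$ for all $k$. For large $\alpha$ we also find the exact worst-case rate of convergence to the minimizer of a fixed objective. It is the rate of the slowest admissible planar spiral and has the same leading constant $\Gamma$. A second Lyapunov function gives a stationary error $O(\sigma^2/(1+\alpha))$ for strongly convex objectives with no restriction on $\alpha$.
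\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
The method \IRONfi{} of Leplat and Hildebrand \cite{LH} takes fully implicit steps along a stochastic accelerated flow. Their main result \cite[Theorem~3.1]{LH} concerns smooth strongly convex objectives, Gaussian noise and stepsizes $\alpha\ge1$. It states that a Lyapunov quantity dominating the mean-square error obeys
\begin{equation}\label{eq:LH}
V_{k+1}\le \frac{G}{\alpha}V_k+\frac{C\sigma^2}{\alpha}.
\end{equation}
The constants are unspecified, and the recursion contracts only for $\alpha>G$. We ask for the best factor that can replace $G/\alpha$. For $\gamma=\mu$, the value to which the damping update of \cite{LH} converges, the answer is
\begin{equation}\label{eq:special}
\rho=\frac{1+\nu}{(1+\alpha)^2},\qquad
\nu=\Big(1+\frac{2\mu(1+\alpha)^2}{(L-\mu)\alpha^2}\Big)^{-1/2}.
\end{equation}
This exceeds the factor $(1+\alpha)^{-2}$ of the slowest quadratic, so the worst case cannot be read off from a quadratic model.

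\paragraph{Mathematical setup.}
Fix $\alpha,\gamma,\mu>0$. With constant stepsize and frozen damping, \IRONfi{} is the recursion in $\R^n$
\begin{equation}\label{eq:iron}
\begin{aligned}
\frac{x_{k+1}-x_k}{\alpha}&=v_{k+1}-x_{k+1},\\
\frac{v_{k+1}-v_k}{\alpha}&=\frac{\mu}{\gamma}(x_{k+1}-v_{k+1})-\frac{g_{k+1}}{\gamma}+\frac{\zeta_k}{\sqrt\alpha},
\qquad g_{k+1}\in\partial f(x_{k+1}).
\end{aligned}
\end{equation}
Here $\partial f$ is the subdifferential if $f$ is convex and $\{\nabla f\}$ if $f$ is differentiable. In \cite{LH}, the $\zeta_k$ are independent with law $\mathcal N(0,\Sigma)$, and $\sigma^2=\tr\Sigma$. For convex $f$ the step is a proximal map and is unique. Otherwise our results apply to any choice of solutions.

\paragraph{Minimal assumptions.}
Let $\mu<L\le\infty$, with the convention $1/\infty=0$. We write $\cF_{\mu,L}$ for the closed proper $\mu$-strongly convex functions which, if $L<\infty$, have an $L$-Lipschitz gradient.

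\begin{assumption}[Sector condition at the minimizer]\label{ass:sector}
There is a point $x^\star$ such that, for all $x$ and all $g\in\partial f(x)$,
\[
\ip{g-\mu(x-x^\star)}{x-x^\star}\ge\frac{\norm{g-\mu(x-x^\star)}^2}{L-\mu}.
\]
\end{assumption}

Every $f\in\cF_{\mu,L}$ satisfies this condition. So does $f(x)=\int_0^x t(2+\sin t)\,dt$, with $\mu=1$ and $L=3$, although $f''$ is unbounded above and below.

\begin{assumption}[Martingale noise]\label{ass:noise}
For some filtration $(\mathcal G_k)$, the state $(x_k,v_k)$ is $\mathcal G_k$-measurable, $\E[\zeta_k\mid\mathcal G_k]=0$ and $\E\norm{\zeta_k}^2\le\sigma^2$. The initial state is square integrable.
\end{assumption}

\subsection{Related work.}

\emph{Implicit and inertial proximal steps.}
Without noise, Luo and Chen \cite{LC} obtain the energy factor $(1+\alpha)^{-1}$ for the implicit scheme. Kim, Toulis and Kyrillidis \cite{KTK} study proximal steps with momentum, with noise added after the proximal map. For the parameters of \IRONfi{} with $\gamma=\mu$, the factor in their Lemma~6 is asymptotic to $(8+14/\sqrt3)\alpha^{-2}\approx16.1\,\alpha^{-2}$. The order $\alpha^{-2}$ is therefore implicit in their work. The optimal constant is at most $2$.

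\emph{Sector conditions.}
Combining a sector inequality with a quadratic Lyapunov function is the classical circle criterion. See \cite{LRP,UPS} for its use in optimization and \cite{WCJG} for the design of implicit methods. Our upper bound is a certificate of this kind, solved explicitly for \eqref{eq:iron}.

\emph{Exact rates and spirals.}
If $\gamma=\mu$ and there is no noise, \eqref{eq:iron} is Nesterov's constant-momentum method applied to a Moreau envelope of condition number $(1+1/\alpha)^2$. Gannot's bound \cite{Ga} thus applies. Pokutta and Stellato \cite{PS} give the exact rate of that method as the value of an infinite linear program over mixtures of spirals. This settles the noiseless, fixed-objective problem for $\gamma=\mu$ and $L=\infty$. In Section~\ref{sec:fixed} we use their spiral interpolation conditions and their separation strategy. These rest on convex interpolation \cite{THG}; related cycles and spirals for the heavy-ball method appear in \cite{GTD,He}.

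\emph{Contraction of laws.}
For diffusions with additive noise, Monmarch\'e \cite{Mo} shows that Wasserstein contraction is equivalent to contraction of the drift. Wu \cite{Wu} gives sufficient conditions for synchronous contraction and stationarity of stochastic Nesterov recursions.

\emph{Positioning.}
Our subject is the contraction factor in \eqref{eq:LH}. To our knowledge, its closed form, its attainment by a smooth strongly convex objective, and the exact large-step rate for general $(\gamma,L)$ are new. We keep the stationary error of order $\sigma^2/\alpha$, but do not optimize its constant at finite $\alpha$.

\subsection{Contributions.}

First, Theorem~\ref{thm:main} replaces \eqref{eq:LH} by $V_{k+1}\le\rho V_k+\rho\alpha\sigma^2$, with $\rho\le\Gamma/\alpha^2$ explicit. It holds for every $\alpha>0$ under Assumptions~\ref{ass:sector}--\ref{ass:noise}. Its pathwise form also covers biased, dependent and infinite-variance noise.

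Second, Theorem~\ref{thm:opt} shows that $\rho$ is optimal at every stepsize on the smooth strongly convex class of \cite{LH}, both as a Lyapunov factor and as a Wasserstein contraction rate.

Third, Theorem~\ref{thm:fixed} shows that Lyapunov functions adapted to the objective cannot improve $\Gamma$. For large $\alpha$ it identifies the exact fixed-objective rate, for which a single planar spiral suffices.

Finally, we extend the stationary constant of \cite{LH} beyond quadratics (Corollary~\ref{cor:stat}) and remove the stepsize threshold for strongly convex objectives (Theorem~\ref{thm:small}).

\subsection{Notation.}
The norm $\norm{\cdot}$ is Euclidean. We identify $\R^2$ with $\C$, so that $\ip{x}{y}=\re(\bar xy)$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $(\mu,L,\gamma)$.

\subsection{Organization of the paper.}
Section~\ref{sec:model} puts the scheme in a normal form. Section~\ref{sec:theory} contains the results and Section~\ref{sec:conclusion} the remaining questions. The longer proofs are in the appendix.

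\section{Model - From the implicit step to a normal form}\label{sec:model}

\subsection*{Step 1: Change of variables}
Set
\[
m=\frac\mu\gamma,\qquad b=\frac{1+m}2,\qquad \delta=\frac{|1-m|}2,\qquad T=b+\frac1\alpha,\qquad \varepsilon=\frac{\gamma}{L-\mu}.
\]
Then $b^2-\delta^2=m$ and $b-\delta=\min\{1,m\}>0$. Introduce
\[
e_k=x_k-x^\star,\qquad w_k=v_k-x_k+be_k,\qquad p_k=\frac{g_k-\mu e_k}{\gamma},\qquad Y_k=(e_k,w_k).
\]
For $\gamma=\mu$ we have $w_k=v_k-x^\star$. Substitution in \eqref{eq:iron} gives
\begin{equation}\label{eq:nf}
\frac{e_k}{\alpha}=Te_{k+1}-w_{k+1},\qquad
\frac{w_k+\sqrt\alpha\,\zeta_k}{\alpha}=Tw_{k+1}+p_{k+1}-\delta^2e_{k+1},
\end{equation}
and Assumption~\ref{ass:sector} gives
\begin{equation}\label{eq:sec}
\ip{p_k}{e_k}\ge\varepsilon\norm{p_k}^2\qquad(k\ge1).
\end{equation}

\subsection*{Step 2: Two-step form}
Put $e_{-1}=\alpha(Te_0-w_0)$. Then $w_k=Te_k-e_{k-1}/\alpha$ for all $k\ge0$, and
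\begin{equation}\label{eq:two}
p_{k+1}=(\delta^2-T^2)e_{k+1}+\frac{2T}{\alpha}e_k-\frac{1}{\alpha^2}e_{k-1}+\frac{\zeta_k}{\sqrt\alpha}.
\end{equation}

\subsection*{Step 3: Spiral solutions}
For $\omega\in\C\setminus\{T\}$, the planar sequences
\begin{equation}\label{eq:spiral}
Y_k=z^k(1,\omega),\qquad p_k=(\delta^2-\omega^2)z^k,\qquad z=\frac1{\alpha(T-\omega)},
\end{equation}
solve \eqref{eq:nf} with $\zeta=0$. They satisfy \eqref{eq:sec} exactly when $\omega$ belongs to
\[
K=\{\omega\in\C:\ \re(\delta^2-\omega^2)\ge\varepsilon|\delta^2-\omega^2|^2\}.
\]
For $L<\infty$ this is a region bounded by a Cassini oval. The modes of a quadratic in $\cF_{\mu,L}$ have $\delta^2-\omega^2\ge0$, hence $\re\omega\le\delta$. The slowest quadratic mode therefore has $\omega=\delta$ and $|z|^2=(1+\alpha\min\{1,m\})^{-2}$.

\section{Theory}\label{sec:theory}

\subsection{Operator-theoretic background}

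For $f\in\cF_{\mu,L}$, the function
\[
\varphi(e)=\frac{f(x^\star+e)-f(x^\star)}{\gamma}-\frac m2\norm e^2
\]
is convex, $\varphi\ge\varphi(0)=0$, and $p_k\in\partial\varphi(e_k)$. If $\varepsilon>0$, it is also $(1/\varepsilon)$-smooth. We use the following standard fact \cite[Ch.~18]{BC}. For $\varepsilon>0$, a closed proper convex $\varphi$ is $(1/\varepsilon)$-smooth if and only if $\varphi^*-\frac\varepsilon2\norm\cdot^2$ is convex, and in that case
\begin{equation}\label{eq:coco}
\ip{p-p'}{e-e'}\ge\varepsilon\norm{p-p'}^2\qquad\text{for }p\in\partial\varphi(e),\ p'\in\partial\varphi(e').
\end{equation}
For $\varepsilon=0$, \eqref{eq:coco} is monotonicity. Hence the difference of two trajectories also satisfies \eqref{eq:nf}--\eqref{eq:sec}, driven by the difference of the noises.

\subsection{Constant-stepsize mean-square analysis}

Let $d=\max\{0,\frac1{2\varepsilon}-\delta^2\}$. For any $T>\delta$ define
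\[
\nu_1=\frac{\delta}{T-\delta},\qquad \nu_2=\sqrt{\frac{d}{d+T^2}},\qquad \nu=\max\{\nu_1,\nu_2\},
\]
with $\nu_2=1$ if $L=\infty$. Note that $\nu>0$, because $\delta=0$ forces $d>0$. Put
\begin{equation}\label{eq:s}
s=s(T)=\frac{T^2}{1+\nu}-\frac{\delta^2}{\nu},\qquad \theta=\nu^2s,\qquad \norm{(e,w)}_\theta^2=\theta\norm e^2+\norm w^2 .
\end{equation}
Unless indicated otherwise, these quantities are evaluated at $T=b+1/\alpha$. The two constants of the paper are
\begin{equation}\label{eq:rho}
\rho=\frac1{\alpha^2\,s(b+1/\alpha)},\qquad \Gamma=\frac1{s(b)}.
\end{equation}
For $\gamma=\mu$, they reduce to \eqref{eq:special} and $\Gamma=1+\sqrt{(L-\mu)/(L+\mu)}$.

\begin{lemma}[Completion of the square]\label{lem:id}
Let $T>\delta$. Then $s>0$ and $c:=T^2+\theta-s>0$. For all $e,w,p\in\R^n$, with $u=p-\delta^2e$,
\begin{equation}\label{eq:id}
\begin{aligned}
&\norm{Tw+u}^2+\theta\norm{Te-w}^2-s\norm{(e,w)}_\theta^2\\
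&\qquad=\frac1c\norm{cw+T(u-\theta e)}^2+2\nu s\big(\ip pe-\varepsilon'\norm p^2\big),
\qquad \varepsilon'=\frac{1-\nu^2}{2\nu c}.
\end{aligned}
\end{equation}
Moreover $\varepsilon'\le\varepsilon$, with equality if $\nu=\nu_2$.
\end{lemma}
\noindent\textbf{Proof.} See Appendix~\ref{app:id}.

\begin{lemma}[Distance formula]\label{lem:dist}
For $T>\delta$ we have $s(T)=\min_{\omega\in K}|T-\omega|^2$. There is a minimizer with $\re(\delta^2-\omega^2)=\varepsilon|\delta^2-\omega^2|^2$. It can be taken equal to $\delta$ if $\nu_1\ge\nu_2$, and nonreal otherwise. Furthermore,
\begin{equation}\label{eq:sandwich}
\frac{\Gamma}{(\alpha+\sqrt\Gamma)^2}\le\rho\le\frac{\Gamma}{\alpha^2}.
\end{equation}
\end{lemma}
\noindent\textbf{Proof.} See Appendix~\ref{app:dist}.

\begin{proposition}[One-step pathwise bound]\label{prop:step}
All sequences satisfying \eqref{eq:nf}--\eqref{eq:sec} obey
\[
\norm{Y_{k+1}}_\theta^2\le\rho\,\big(\theta\norm{e_k}^2+\norm{w_k+\sqrt\alpha\,\zeta_k}^2\big).
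\]
In particular, for $f\in\cF_{\mu,L}$ the step has the form $Y_{k+1}=\Phi(Y_k+(0,\sqrt\alpha\,\zeta_k))$, where $\Phi$ is $\sqrt\rho$-Lipschitz for $\norm\cdot_\theta$.
\end{proposition}
\begin{proof}
Apply \eqref{eq:id} to $(e_{k+1},w_{k+1},p_{k+1})$. The right side is nonnegative by \eqref{eq:sec}. By \eqref{eq:nf}, the first two terms on the left add up to $\alpha^{-2}(\norm{w_k+\sqrt\alpha\,\zeta_k}^2+\theta\norm{e_k}^2)$. For the last claim, apply the bound to the difference of two trajectories.
\end{proof}

\begin{theorem}[Sharp mean-square contraction]\label{thm:main}
Let $\alpha,\gamma>0$ and let Assumptions~\ref{ass:sector}--\ref{ass:noise} hold. Then $V_k:=\E\norm{Y_k}_\theta^2$ satisfies, for all $k\ge0$,
\begin{equation}\label{eq:main}
V_{k+1}\le\rho\,V_k+\rho\alpha\sigma^2\le\frac{\Gamma}{\alpha^2}V_k+\frac{\Gamma\sigma^2}{\alpha}.
\end{equation}
If $\rho<1$, in particular if $\alpha>\sqrt\Gamma$, then
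\begin{equation}\label{eq:mse}
\E\norm{x_k-x^\star}^2\le\frac1\theta\Big(\rho^kV_0+\frac{\rho\alpha\sigma^2}{1-\rho}\Big).
\end{equation}
Without Assumption~\ref{ass:noise}, every trajectory still satisfies
\begin{equation}\label{eq:path}
\norm{Y_k}_\theta\le\rho^{k/2}\norm{Y_0}_\theta+\sqrt\alpha\sum_{j=0}^{k-1}\rho^{(k-j)/2}\norm{\zeta_j}.
\end{equation}
\end{theorem}
\begin{proof}
Take expectations in Proposition~\ref{prop:step}. By induction $w_k$ is square integrable, so $\E\ip{w_k}{\zeta_k}=0$. Together with \eqref{eq:sandwich} this gives \eqref{eq:main}, and iteration gives \eqref{eq:mse}. For \eqref{eq:path}, take square roots in Proposition~\ref{prop:step}, use the triangle inequality, and iterate.
\end{proof}

\paragraph{Takeaway.}
The weight $\theta$ is positive and continuous on $T\in[b,b+1]$, so it is bounded away from zero for $\alpha\ge1$. Thus \eqref{eq:mse} retains the $O(\sigma^2/\alpha)$ law, while the transient decays like $(\Gamma/\alpha^2)^k$. For $\gamma=\mu$ we have $\rho\le2/(1+\alpha)^2$, so every $\alpha>\sqrt2-1$ contracts, whatever $L$ is.

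\begin{remark}[Other perturbations]
Suppose only that $\sup_k\E\norm{\zeta_k}^q\le\sigma_q^q$ for some $q\ge1$, and that $Y_0\in L^q$. For $\alpha\ge\max\{1,2\sqrt\Gamma\}$, \eqref{eq:path} and Minkowski's inequality give $\limsup_k(\E\norm{e_k}^q)^{1/q}=O(\sigma_q/\sqrt\alpha)$. An inexact solve is also covered, since its residual in the second equation of \eqref{eq:iron} can be absorbed into $\zeta_k$.
\end{remark}

\subsection{Optimality at every stepsize}

For i.i.d.\ noise, let $\mathcal L_k(Y)$ be the law of $Y_k$ when $Y_0=Y$. Let $\mathcal W_q$ be the Wasserstein distance of order $q$ for $\norm\cdot_\theta$.

\begin{theorem}[The factor $\rho$ is attained]\label{thm:opt}
Let $n\ge2$, $\mu<L<\infty$ and $\alpha,\gamma>0$.
\begin{enumerate}
\item Let $W:\R^{2n}\to\R$ lie between two positive multiples of $\norm\cdot^2$, and let $\rho'\ge0$. Suppose that the noiseless step satisfies $W(Y_1)\le\rho'W(Y_0)$ for all $Y_0$ and all quadratics in $\cF_{\mu,L}$ with minimizer $0$. Then $\rho'\ge\rho$.
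\item There is a $C^\infty$ function $f\in\cF_{\mu,L}$ with the following property. For every $q\ge1$, every i.i.d.\ noise with finite $q$th moment, and every $k\ge1$,
\[
\sup_{Y\ne Y'}\frac{\mathcal W_q(\mathcal L_k(Y),\mathcal L_k(Y'))}{\norm{Y-Y'}_\theta}=\rho^{k/2}.
\]
No function in $\cF_{\mu,L}$ gives a larger value.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{app:opt}.

\paragraph{Interpretation.}
The Lyapunov quantity of \cite{LH} is of the type considered in Item~1, so $\rho$ is the best possible replacement for $G/\alpha$ in \eqref{eq:LH}. Item~2 holds in particular for the Gaussian noise of \cite{LH}, with any covariance. All norms on $\R^{2n}$ are equivalent, so changing the norm cannot improve the exponential rate.

\subsection{The exact rate on a fixed objective}\label{sec:fixed}

Convergence to the minimizer of one fixed $f$ can be faster than Theorem~\ref{thm:opt} suggests, because convexity links the gradients at different iterates. For the noiseless scheme define
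\[
\rfix=\sup\Big\{\limsup_{k\to\infty}\norm{x_k-x^\star}^{2/k}:\ n\ge1,\ f\in\cF_{\mu,L},\ Y_0\in\R^{2n}\Big\}.
\]
For $0<|z|<1$ put
\[
P(z)=\delta^2-\Big(T-\frac1{\alpha z}\Big)^2,\qquad \Psi(z)=P(z)-\varepsilon|P(z)|^2.
\]
Call $z$ \emph{admissible} if there is $F\in\R$ such that
\begin{equation}\label{eq:adm}
F\,(|z|^{2l}-1)\ge\re\big(\Psi(z)(z^l-1)\big)\qquad\text{for all }l\in\Z .
\end{equation}
Let $\rsp$ be the supremum of $|z|^2$ over admissible $z$. The point $z=1/(\alpha(T-\delta))$ is admissible, since $P$ vanishes there.

\begin{theorem}[Planar spirals are extremal for large steps]\label{thm:fixed}
Let $\mu<L\le\infty$ and $\gamma>0$. For every $\alpha>0$ we have $\rsp\le\rfix\le\rho$. There is $\alpha_0=\alpha_0(\mu,L,\gamma)>\sqrt\Gamma$ such that, for all $\alpha\ge\alpha_0$,
\[
\rfix=\rsp=\frac{\Gamma}{\alpha^2}\big(1+O(1/\alpha)\big).
\]
For such $\alpha$, let $f\in\cF_{\mu,L}$, let $Y_0$ be deterministic, and let $\rho'>\rsp$. Then there is $C'<\infty$, which may depend on all of these, such that under Assumption~\ref{ass:noise}
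\[
\E\norm{x_k-x^\star}^2\le C'(\rho')^k+\frac{2\rho\alpha\sigma^2}{\theta(1-\rho)}\qquad(k\ge0).
\]
This fails for every $\rho'<\rsp$, already with $n=2$ and $\sigma=0$.
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{app:fixed}.

\paragraph{Comparison to quadratics.}
The function $\nu\mapsto T^2/(1+\nu)-\delta^2/\nu$ is strictly decreasing for $\nu>\nu_1$. Hence $\Gamma$ exceeds the quadratic constant $\min\{1,m\}^{-2}$ exactly when $\nu_2>\nu_1$ at $T=b$. This always happens for $\gamma=\mu$. For $L=\infty$ it happens exactly when $1/3<m<3$, and then $\Gamma=8/(6m-1-m^2)$.

\subsection{The stationary law beyond quadratics}

\begin{corollary}[Stationary law and asymptotic constant]\label{cor:stat}
Let $f\in\cF_{\mu,L}$, and let the noise be i.i.d.\ and centered, with covariance $\Sigma$. If $\rho<1$, the chain has a unique invariant law, and its $\mathcal W_2$-distance to that law contracts by $\sqrt\rho$ at each step. Let $x_\infty$ be the stationary position. If $\nabla f$ exists near $x^\star$ and has derivative $H$ at $x^\star$, then
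\[
\lim_{\alpha\to\infty}\alpha\,\E\norm{x_\infty-x^\star}^2=\gamma^2\tr(H^{-1}\Sigma H^{-1}).
\]
\end{corollary}
\noindent\textbf{Proof.} See Appendix~\ref{app:stat}.

\medskip
For quadratic $f$ and isotropic $\Sigma$, this is the constant in \cite[Proposition~3.2]{LH}.

\subsection{Small stepsizes}

For small $\alpha$ and large $L/\mu$ one can have $\rho>1$. By Theorem~\ref{thm:opt}, a uniform stability proof must then use a Lyapunov function that depends on $f$.

\begin{theorem}[Stability without a threshold]\label{thm:small}
Let $f\in\cF_{\mu,\infty}$ and $\alpha,\gamma>0$, and let Assumption~\ref{ass:noise} hold with $\E f(x_0)<\infty$. Put $m_0=\min\{1,\mu/\gamma\}$, $\bar\alpha=m_0\alpha$ and
\[
\rho_c=\frac{3+4\bar\alpha}{(3+2\bar\alpha)(1+\bar\alpha)^2}<\frac1{1+\bar\alpha}.
\]
With the energy $\mathcal E_0$ defined in \eqref{eq:energy},
\[
\E\norm{x_k-x^\star}^2\le\frac{18(1+\bar\alpha)^2}{\bar\alpha^2}\,\rho_c^k\,\E\mathcal E_0+\frac{18\,\sigma^2}{m_0^3\,(2+\bar\alpha)}\qquad(k\ge0).
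\]
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{app:small}.

\paragraph{Interpretation.}
The factor $\rho_c$ is less than twice the quadratic factor $(1+\bar\alpha)^{-2}$ at every stepsize. For $\gamma=\mu$, it behaves like $1-4\alpha/3$ as $\alpha\to0$ and like $2/\alpha^2$ as $\alpha\to\infty$. In that case the noiseless rate is not new: the certificate is of the one-lag type used in \cite{LRP,Ga}, and the exact value is given in \cite{PS}. We include the theorem so that the noisy scheme is covered for all $\alpha$ and $\gamma$.

\section{Conclusion and future work}\label{sec:conclusion}

The optimal contraction factor of \IRONfi{} is $\rho=(\alpha\operatorname{dist}(T,K))^{-2}$, given explicitly by \eqref{eq:s}--\eqref{eq:rho}. It is valid under a one-point condition on the objective, and it is attained on smooth strongly convex functions at every stepsize. For large steps, the fixed-objective rate is that of a planar spiral and agrees with $\rho$ to leading order.

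We have not computed the threshold $\alpha_0$, nor the exact fixed-objective rate below it for general $(\gamma,L)$. The two-spiral example in \cite{PS} suggests that mixtures are needed there. Optimal factors for varying stepsizes and damping also remain to be found.

\appendix
\section{Appendix - Proofs}

\subsection{Proof of Lemma~\ref{lem:id}}\label{app:id}
\begin{proof}
Since $\nu\ge\nu_1$ is equivalent to $\nu T\ge\delta(1+\nu)$,
\begin{equation}\label{eq:tri}
(1+\nu)^2s-T^2=\nu T^2-\frac{\delta^2(1+\nu)^2}{\nu}\ge0,
\end{equation}
with strict inequality if $\nu>\nu_1$. Thus $0<s<T^2$ and $c>0$. Also
\[
c=T^2-(1-\nu^2)s=\nu T^2+\frac{(1-\nu^2)\delta^2}{\nu}.
\]
The left side of \eqref{eq:id} equals
\[
c\norm w^2+2T\ip w{u-\theta e}+\norm u^2+\theta(T^2-s)\norm e^2 .
\]
Subtract the square on the right side of \eqref{eq:id} and multiply by $c$. The result is
\begin{equation}\label{eq:rem}
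-(1-\nu^2)s\norm u^2+2T^2\theta\ip ue+\theta\big[(T^2-s)^2-\theta s\big]\norm e^2 .
\end{equation}
By \eqref{eq:s}, the bracket is
\[
\big(T^2-(1+\nu)s\big)\big(T^2-(1-\nu)s\big)=2\delta^2T^2+\frac{\delta^4(1-\nu^2)}{\nu^2}.
\]
Substituting $u=p-\delta^2e$ in \eqref{eq:rem} cancels the terms in $\norm e^2$ and leaves $s\big(2\nu c\ip pe-(1-\nu^2)\norm p^2\big)$. This proves \eqref{eq:id}.

If $\nu\ge1$, then $\varepsilon'\le0\le\varepsilon$, and $\nu=\nu_2$ forces $\varepsilon'=\varepsilon=0$. If $\nu<1$, then $L<\infty$ and
\[
\frac1{2\varepsilon'}=\frac{T^2\nu^2}{1-\nu^2}+\delta^2\ge d+\delta^2\ge\frac1{2\varepsilon}.
\]
If $\nu=\nu_2$, then $d>0$ and both inequalities are equalities.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dist}}\label{app:dist}
\begin{proof}
Apply \eqref{eq:id} in $\C$ with $e=1$, $w=\omega$ and $p=\delta^2-\omega^2$. It becomes
\begin{equation}\label{eq:idc}
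(|T-\omega|^2-s)(|\omega|^2+\theta)=\frac1c\big|c\omega-T(\omega^2+\theta)\big|^2+2\nu s\big(\re p-\varepsilon'|p|^2\big).
\end{equation}
Hence $|T-\omega|^2\ge s$ on $K$.

If $\nu_1\ge\nu_2$, then $s=(T-\delta)^2$, which is attained at $\omega=\delta$. Otherwise $\nu=\nu_2\le1$, and \eqref{eq:tri} gives $(1-\nu)\sqrt s<T<(1+\nu)\sqrt s$. So there is a nonreal $\omega$ with $|\omega|^2=\theta$ and $|T-\omega|^2=s$. It satisfies $2T\re\omega=c$, and therefore
\[
c\omega-T(\omega^2+\theta)=\omega(c-2T\re\omega)=0.
\]
Since $\varepsilon'=\varepsilon$, \eqref{eq:idc} yields $\re p=\varepsilon|p|^2$.

Now let $T=b+1/\alpha$. In the first case $\re\omega=\delta<b$, and in the second $\re\omega=c/(2T)\le T/2$. In both cases $\re\omega\le(T+b)/2$, so $s(b)\le|b-\omega|^2\le s(T)$. The distance to $K$ is $1$-Lipschitz, so $\sqrt{s(T)}\le\sqrt{s(b)}+1/\alpha$. These two bounds give \eqref{eq:sandwich}.
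\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}
\begin{proof}
We work in $\R^2=\C$. For $n>2$, add $\frac\mu2\norm{x_\perp}^2$ in the other coordinates and start them at zero.

Let $\omega$ be the minimizer in Lemma~\ref{lem:dist} and let $z$ be as in \eqref{eq:spiral}, so that $|z|^2=\rho$. Put $R=1/(2\varepsilon)$ and $\iota=z/|z|$. The boundary condition on $\omega$ says that $\kappa:=(\delta^2-\omega^2-R)/R$ has modulus one. Hence
\[
S_jx=\kappa\,\iota^{2j}\,\bar x\qquad(j\in\Z)
\]
is a reflection of the plane. The symmetric matrix $H_j=R(I+S_j)$ has eigenvalues $0$ and $2R$, and $H_jz^j=(\delta^2-\omega^2)z^j$.

\emph{Item 1.}
The quadratic $f_j(x)=\frac\mu2\norm x^2+\frac\gamma2\ip{H_jx}x$ has Hessian eigenvalues $\mu$ and $L$. By \eqref{eq:spiral}, one noiseless step for $f_j$ maps $z^{j-1}(1,\omega)$ to $z^j(1,\omega)$. Thus $W(z^k(1,\omega))\le(\rho')^kW(1,\omega)$. The left side is at least a positive constant times $\rho^k$, so $\rho'\ge\rho$.

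\emph{Item 2: upper bound.}
Drive two chains by the same noise and use Proposition~\ref{prop:step}.

\emph{Item 2: construction.}
We place the matrices $H_j$ on larger and larger discs along a reference orbit. Choose $\omega_0$ with $\omega_0^2=\delta^2-R$, and put $z_0=1/(\alpha(T-\omega_0))$. Since $\re\omega_0\le\delta$, we have $0<|z_0|<1$. Let
\[
X_j=z_0^j,\qquad r_j=\tfrac14(1-|z_0|)|X_j|.
\]
The closed discs with centers $X_j$ and radii $r_j$ lie in disjoint annuli around the origin, and $r_j\to\infty$ as $j\to-\infty$. Fix $j_0$ such that $\log r_j\ge1$ for $j\le j_0$.

Take a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. For $j\le j_0$ let
\[
\psi_j(x)=\tfrac12\,\chi\Big(\frac{\log|x|}{\log r_j}\Big)\ip{S_jx}x,\qquad \psi_j(0)=0 .
\]
This function is smooth, vanishes for $|x|\ge r_j$, and is quadratic for $|x|\le\sqrt{r_j}$. The first and second derivatives of the cutoff factor are bounded by constants times $1/(|x|\log r_j)$ and $1/(|x|^2\log r_j)$. Hence $\norm{\nabla^2\psi_j}\le1+C_0/\log r_j$, where $C_0$ depends only on $\chi$. Set
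\[
R_j=\frac{R}{1+C_0/\log r_j},\qquad
\varphi(x)=\frac R2|x|^2+\sum_{j\le j_0}R_j\psi_j(x-X_j),\qquad
f=\gamma\varphi+\frac\mu2|\cdot|^2 .
\]
The sum is locally finite and its terms have disjoint supports. So $f$ is $C^\infty$ and $0\preceq\nabla^2\varphi\preceq2RI$. Thus $f\in\cF_{\mu,L}$, with $x^\star=0$. Moreover,
\begin{equation}\label{eq:aff}
\nabla\varphi(x)=Rx+R_jS_j(x-X_j)\qquad\text{if }|x-X_j|<\sqrt{r_j}.
\end{equation}
In particular, by \eqref{eq:spiral}, the states $\bar Y_j=X_j(1,\omega_0)$, $j\le j_0$, form a noiseless orbit for $f$.

\emph{Item 2: lower bound.}
Fix $k$. For large $N$, start two chains at $\bar Y_{-N}$ and $\bar Y_{-N}+\iota^{-N}(1,\omega)$, with the same noise. Let $D_i$ be the second state minus the first after $i$ steps.

Fix a realization of $\zeta_0,\dots,\zeta_{k-1}$. By Proposition~\ref{prop:step}, for $i\le k$ both chains are within a distance of $\bar Y_{i-N}$ that is bounded independently of $N$. For all large $N$, both positions at step $i$ therefore lie in the disc where \eqref{eq:aff} holds with $j=i-N$.

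Since $\iota^NS_{i-N}\iota^{-N}=S_i$, the sequence $\iota^ND_i$ then starts at $(1,\omega)$ and solves the noiseless system \eqref{eq:nf} with $p_i=(RI+R_{i-N}S_i)e_i$. These matrices tend to $H_i$ as $N\to\infty$, so $\iota^ND_k\to z^k(1,\omega)$.

We also have $\norm{D_k}_\theta\le\rho^{k/2}\norm{(1,\omega)}_\theta$ for every realization. Dominated convergence gives $\norm{\E D_k}_\theta\to\rho^{k/2}\norm{(1,\omega)}_\theta$. The distance $\mathcal W_q$ between two laws is at least the distance between their means, and $\norm{D_0}_\theta=\norm{(1,\omega)}_\theta$. This proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
\begin{proof}
The bound $\rfix\le\rho$ follows from \eqref{eq:path}.

\emph{Step 1: admissible spirals are trajectories.}
Let $z$ and $F$ satisfy \eqref{eq:adm}. Put $p_k=P(z)z^k$, $u_k=z^k-\varepsilon p_k$ and
\[
h(y)=\sup_{k\ge0}\big\{F|z|^{2k}+\ip{u_k}{y-p_k}\big\}.
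\]
This function is convex and Lipschitz. We have $\ip{u_k}{p_{k+l}-p_k}=|z|^{2k}\re(\Psi(z)(z^l-1))$. So \eqref{eq:adm} gives $h(p_k)=F|z|^{2k}$ and $u_k\in\partial h(p_k)$. Letting $k\to\infty$ gives $0\in\partial h(0)$.

Let $\varphi=(h+\frac\varepsilon2|\cdot|^2)^*$. Then $f=\gamma\varphi+\frac\mu2|\cdot|^2$ belongs to $\cF_{\mu,L}$ and has minimizer $0$, and $p_k\in\partial\varphi(z^k)$. By \eqref{eq:spiral}, $e_k=z^k$ is a noiseless trajectory. Hence $\rsp\le\rfix$.

\emph{Step 2: the leading constant.}
Suppose first that $\nu_1\ge\nu_2$ at $T=b$. Then $\Gamma=(b-\delta)^{-2}$, and the admissible point $z=1/(\alpha(T-\delta))$ has $|z|^2=\Gamma\alpha^{-2}(1+O(1/\alpha))$.

Otherwise let $\omega_\infty$ be the nonreal minimizer of Lemma~\ref{lem:dist} for $T=b$. A sufficient condition for admissibility is
\begin{equation}\label{eq:suff}
\re\Psi(z)\ge2|z|\,|\Psi(z)|.
\end{equation}
Indeed, take $F=\frac12\re\Psi(z)$. For $l\ne0$, the left side of \eqref{eq:adm} minus the right side is then at least $|\Psi(z)|(|z|^{2l+1}+|z|-|z|^l)\ge0$.

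Write $z=1/(\alpha(T-\omega))$ and $J(\omega)=(\delta^2-\omega^2)^{-1}-\varepsilon$. Then $\Psi(z)=|P(z)|^2\,\overline{J(\omega)}$, so \eqref{eq:suff} reads $\re J(\omega)\ge2|z||J(\omega)|$. The function $J$ is holomorphic near $\omega_\infty$, with $\re J(\omega_\infty)=0$ and $J'(\omega_\infty)\ne0$. Fix $C_1>2\sqrt\Gamma\,|J(\omega_\infty)|$ and take
\[
\omega=\omega_\infty+\frac{C_1}{\alpha J'(\omega_\infty)}.
\]
Then $\re J(\omega)=C_1/\alpha+O(\alpha^{-2})$ and $|z|=\sqrt\Gamma/\alpha+O(\alpha^{-2})$, so \eqref{eq:suff} holds for large $\alpha$. In both cases, combining with $\rsp\le\rho\le\Gamma/\alpha^2$ gives $\rsp=\Gamma\alpha^{-2}(1+O(1/\alpha))$.

\emph{Step 3: concavity on circles.}
For $l\ne0$ let
\[
\Psi_l(z)=\frac{\re(\Psi(z)(z^l-1))}{|z|^{2l}-1}.
\]
Then $z$ is admissible if and only if $\Psi_l(z)\ge\Psi_{-j}(z)$ for all $l,j\ge1$.

Assume $\alpha\ge\max\{1,2\sqrt\Gamma\}$. Consider a circle $z=r\mathrm e^{\mathrm it}$ with $\rsp\le r^2\le\rho$, and put $A=1/(\alpha r)$. Then $r\le1/2$ and $\Gamma^{-1/2}\le A\le T-\delta\le b+1$. On this circle
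\[
P=\delta^2-T^2+2TA\,\mathrm e^{-\mathrm it}-A^2\mathrm e^{-2\mathrm it}.
\]
So $|\Psi|=O(1)$, and $\re\Psi$ is a quadratic polynomial in $\cos t$ whose second derivative is
\[
-4A^2\big(1+2\varepsilon(T^2-\delta^2)\big)\le-4/\Gamma .
\]
For $l\ge1$,
\[
\Psi_l-\re\Psi=\frac{\re(\Psi\cdot(r^{2l}-z^l))}{1-r^{2l}},\qquad
\Psi_{-l}=\frac{\re(\Psi\cdot(\bar z^l-r^{2l}))}{1-r^{2l}} .
\]
Both are polynomials in $\cos t$ of degree at most $l+2$ and of size $O(r^l)$. Markov's inequality states that $\max|Q'|\le(\deg Q)^2\max|Q|$ on $[-1,1]$ for every real polynomial $Q$. Their second derivatives are therefore $O((l+2)^4r^l)=O(1/\alpha)$, uniformly in $l$. Hence there is $\alpha_0>\sqrt\Gamma$ such that, for $\alpha\ge\alpha_0$, every $\Psi_l-\Psi_{-j}$ with $l,j\ge1$ is concave in $\cos t$ on every such circle.

\emph{Step 4: separation.}
Let $\alpha\ge\alpha_0$. Suppose that some noiseless trajectory, in any dimension, has $\bar r:=\limsup_k\norm{e_k}^{1/k}>\sqrt{\rsp}$. Then $\bar r\le\sqrt\rho$, and no point of the circle $|z|=\bar r$ is admissible.

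By compactness, finitely many of the functions $\Psi_l-\Psi_{-j}$ have a negative pointwise minimum on this circle. They are concave in $\cos t$. By the minimax theorem, some convex combination $N$ of them is negative on the whole circle. By continuity, there are $c_1>0$ and $0<\eta<1-\bar r$ such that $N(z)\le-c_1$ for $\bar r\le|z|\le\bar r+\eta$.

\emph{Step 5: summing the convexity inequalities.}
The function $h=\varphi^*-\frac\varepsilon2\norm\cdot^2$ is convex, $h\ge h(0)=0$, and $u_k:=e_k-\varepsilon p_k\in\partial h(p_k)$ for $k\ge1$. Set $p_k=u_k=0$ for $k\le0$. Then, for all $k,l\in\Z$,
\[
h(p_{k+l})-h(p_k)\ge\ip{u_k}{p_{k+l}-p_k}.
\]
Fix $r\in(\bar r,\bar r+\eta)$. The sum $\mathcal H=\sum_kr^{-2k}h(p_k)$ is finite, because $0\le h(p_k)\le\ip{u_k}{p_k}$ and $p_k$ is given by \eqref{eq:two}. Summing the inequalities with weights $r^{-2k}$ gives
\begin{equation}\label{eq:sum}
(r^{2l}-1)\mathcal H\ge\sum_{k\in\Z}r^{-2k}\ip{u_k}{p_{k+l}-p_k}.
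\end{equation}
Extend $e_k$ by zero for $k<-1$, and let $\hat e(t)=\sum_kr^{-k}e_k\mathrm e^{-\mathrm ikt}$. Define $\tilde p_k$ for all $k\in\Z$ by the noiseless formula \eqref{eq:two}, and put $\tilde u_k=e_k-\varepsilon\tilde p_k$. These agree with $p_k$ and $u_k$ except at $k=-1,0$.

Replacing $(p,u)$ by $(\tilde p,\tilde u)$ in the right side of \eqref{eq:sum} changes finitely many terms. By \eqref{eq:path}, each changes by at most $C\norm{Y_0}^2$. Here and below $C$ may depend on the parameters, $\bar r$ and the lags in $N$, but not on $r$ or $Y_0$. After the replacement, Parseval's identity shows that the right side equals
\[
\frac{r^{2l}-1}{2\pi}\int_0^{2\pi}\Psi_l(r\mathrm e^{\mathrm it})\norm{\hat e(t)}^2dt .
\]
Divide by $r^{2l}-1$. This gives an upper bound on $\mathcal H$ for $l>0$ and a lower bound for $l<0$. Subtracting these bounds and forming the combination $N$, we get
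\[
-C\norm{Y_0}^2\le\frac1{2\pi}\int_0^{2\pi}N(r\mathrm e^{\mathrm it})\norm{\hat e(t)}^2dt\le-c_1\sum_{k\ge-1}r^{-2k}\norm{e_k}^2 .
\]
Let $r\downarrow\bar r$, and apply the same estimate to the trajectory started at time $i$. Recall that $Y_i$ is a linear function of $(e_i,e_{i-1})$. The tails $B_i=\sum_{k\ge i}\bar r^{-2k}\norm{e_k}^2$ are therefore finite and satisfy
\[
B_{i-1}\le C(B_{i-1}-B_{i+1}),
\]
with $C$ independent of $i$. So $B_i$ decays geometrically, which contradicts the definition of $\bar r$. Hence $\rfix=\rsp$.

\emph{Step 6: noise.}
The difference between the noisy and the noiseless trajectory from $Y_0$ starts at zero and satisfies \eqref{eq:nf}--\eqref{eq:sec}. The proof of \eqref{eq:mse} bounds its mean-square position by $\rho\alpha\sigma^2/(\theta(1-\rho))$. The stated estimate follows from $\norm{x+y}^2\le2\norm x^2+2\norm y^2$. Step~1 shows that it fails for $\rho'<\rsp$.
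\end{proof}

\subsection{Proof of Corollary~\ref{cor:stat}}\label{app:stat}
\begin{proof}
By Proposition~\ref{prop:step}, the transition kernel is a $\sqrt\rho$-contraction of the complete space of square-integrable laws with the metric $\mathcal W_2$. It thus has a fixed point. Two chains with the same noise approach each other surely, so there is no other invariant law.

At stationarity, \eqref{eq:main} gives $\E\norm{Y_k}^2=O(\sigma^2/\alpha)$ for large $\alpha$, with $\sigma^2=\tr\Sigma$. From \eqref{eq:nf},
\[
\frac{g_{k+1}}\gamma=\frac{\zeta_k}{\sqrt\alpha}+\frac{w_k+Te_k}{\alpha}-(T^2-b^2)e_{k+1}.
\]
The last two terms are $O(\sigma\alpha^{-3/2})$ in $L^2$. We have $x_{k+1}=\nabla f^*(g_{k+1})$, and $\nabla f^*$ is $(1/\mu)$-Lipschitz. Hence
\[
x_{k+1}=\nabla f^*(\gamma\zeta_k/\sqrt\alpha)+O(\sigma\alpha^{-3/2})\quad\text{in }L^2 .
\]
Since $H\succeq\mu I$, we have $\nabla f^*(g)=x^\star+H^{-1}g+o(\norm g)$ as $g\to0$. The Lipschitz bound and dominated convergence give $\sqrt\alpha\,(x_{k+1}-x^\star)-\gamma H^{-1}\zeta_k\to0$ in $L^2$, which proves the limit.
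\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}}\label{app:small}
\begin{proof}
Put
\[
a=\frac1{1+\bar\alpha},\qquad a'=\frac1{1+\alpha\max\{1,m\}},\qquad t=\frac{a'}a\in(0,1].
\]
Then $\rho_c=a^2(4-a)/(2+a)$ and $a^2<\rho_c<a$. Write $x=e_{k+1}$, $y=e_k$, $y'=e_{k-1}-\alpha^{3/2}\zeta_k$ and $\hat\varphi=\alpha^2aa'\varphi$. Equation \eqref{eq:two} becomes
\[
-\alpha^2aa'p_{k+1}=t(x-2ay+a^2y')+(1-t)(x-ay).
\]
By convexity and $\varphi(0)=0$, we have $\varphi(x)-\rho_c\varphi(y)\le\varphi(x)-\varphi(\rho_cy)\le\ip{p_{k+1}}{x-\rho_cy}$. Therefore
\begin{equation}\label{eq:cvx}
\hat\varphi(x)-\rho_c\hat\varphi(y)+t\ip{x-2ay+a^2y'}{x-\rho_cy}+(1-t)\ip{x-ay}{x-\rho_cy}\le0 .
\end{equation}

\emph{First inner product.}
Define
\[
Q(x,y)=\frac{3(2-a)}{2(4-a)}\norm x^2-\frac{a(2+2a-a^2)}{2+a}\ip xy+\frac{a^2}2\norm y^2 .
\]
With $\xi=x+\rho_cy'$, expansion gives
\begin{align*}
&\ip{x-2ay+a^2y'}{x-\rho_cy}-Q(x,y)+\rho_cQ(y,y')\\
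&\qquad=\frac{2+a}{2(4-a)}\norm\xi^2-\frac{2a(1+2a)}{2+a}\ip\xi y+\frac{2a^2(1+3a-a^2)}{2+a}\norm y^2 .
\end{align*}
This form is nonnegative, because
\[
(1+3a-a^2)(2+a)^2-(4-a)(1+2a)^2=a(1-a)^3\ge0.
\]
Minimizing $Q(x,y)$ over $y$ also gives
\[
Q(x,y)\ge\frac{(1-a)^2(8-6a^2+a^3)}{2(4-a)(2+a)^2}\norm x^2\ge\frac{(1-a)^2}{18}\norm x^2 .
\]

\emph{Second inner product.}
We have
\[
\ip{x-ay}{x-\rho_cy}\ge\frac{1-a}2\big(\norm x^2-\rho_c\norm y^2\big).
\]
Indeed, the difference is $\frac{1+a}2(\norm x^2+\rho_c\norm y^2)-(a+\rho_c)\ip xy$, and $\rho_c(1+a)^2-(a+\rho_c)^2=(1-\rho_c)(\rho_c-a^2)\ge0$.

\emph{The energy.}
Let
\begin{equation}\label{eq:energy}
\mathcal E_k=\hat\varphi(e_k)+t\,Q(e_k,e_{k-1})+(1-t)\frac{1-a}2\norm{e_k}^2\ \ge\ \frac{(1-a)^2}{18}\norm{e_k}^2 .
\end{equation}
By \eqref{eq:cvx} and the two bounds above, $\mathcal E_{k+1}$ is at most $\rho_c$ times the expression $\mathcal E_k$ with $y'$ in place of $e_{k-1}$. The terms linear in $\zeta_k$ have mean zero, so
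\[
\E\mathcal E_{k+1}\le\rho_c\Big(\E\mathcal E_k+\frac{a^2\alpha^3\sigma^2}{2}\Big).
\]
Iterate this inequality, and use $1-a=a\bar\alpha$ together with
\[
\frac{\rho_c}{1-\rho_c}=\frac{3+4\bar\alpha}{\bar\alpha(4+7\bar\alpha+2\bar\alpha^2)}\le\frac2{\bar\alpha(2+\bar\alpha)} .
\]
The lower bound in \eqref{eq:energy} then gives the theorem.
\end{proof}

\end{document}
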